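\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[title]{appendix}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Exact Penalty for Knot Selection of B-Spline Regression:\\ A Short Proof by Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the exact penalty theorem of Yagishita and Gotoh for knot selection in B-spline regression.
The theorem says that, above an explicit value of the penalty parameter, every local minimum of a trimmed $\ell_1$ penalized least squares problem uses at most $K$ knots.
We compare the local minimum with a single point, the least squares refit on its $K$ largest coordinates, and the theorem follows from one line of inequalities.
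Neither an a priori estimate at the local minimum nor a directional derivative is needed.
The same line gives a threshold that is never larger than the original one and is best possible under a nondegeneracy condition.
We also give self-contained proofs of the two accompanying theorems, on counting knots and on the GIST algorithm.
\end{abstract}

\section{Introduction}
B-spline regression \cite{deboor} fits a piecewise polynomial to data, and the quality of the fit depends on where the pieces meet.
One way to place these knots is to prepare many candidates and let the estimator use at most $K$ of them.
Yagishita and Gotoh \cite{YG23} replace this combinatorial constraint with a continuous penalty, the trimmed $\ell_1$ norm.
Their main theorem \cite[Theorem 3.1]{YG23} states that the penalty is exact: when its weight exceeds an explicit number, every local minimum satisfies the constraint.

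For sparse linear regression, exactness at global minima was shown by Gotoh et al.\ \cite{GTT} and Bertsimas et al.\ \cite{BCM}, and at local minima by Amir et al.\ \cite[Theorem 2.1]{ABN}, whose result is the closest predecessor.
A general theory at directional stationary points was developed in \cite{YG22}.
It requires a bound on the gradient of the loss at the stationary point.
Accordingly, the proof in \cite{YG23} has two stages.
One perturbation of the local minimum supplies the gradient bound, and a second one, contained in a lemma of \cite{YG22}, turns the bound into sparsity.

We show that the first stage can be dropped.
The idea is to linearize the loss at the least squares refit on the $K$ largest coordinates, instead of at the local minimum.
The residual of the refit is an orthogonal projection of the data, so the necessary bound is automatic.

The ingredients are familiar.
Restricted least squares fits appear in \cite[Section 2.1]{ABN} for the opposite purpose of exhibiting many local minima.
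Correlating the residual of a restricted fit with the omitted columns is the basic step of the primal-dual witness method \cite{W}, which Yun et al.\ \cite{Yun} applied to support recovery with the trimmed penalty.
These correlations are Lagrange multipliers, and it is classical that an $\ell_1$ penalty for a convex program is exact once its weight exceeds the multipliers in absolute value \cite{HM}.
We have not seen these facts used to prove the present theorem.

This paper offers the following.
\begin{itemize}
\item The exact penalty theorem is proved at full strength by one comparison, with no appeal to a cited result (Theorem \ref{thm:epp}, proved in Appendix \ref{app:epp}).
The threshold produced by the proof is optimal in nondegenerate cases (Proposition \ref{prop:sharp}).
\item The other two theorems of \cite{YG23} receive short direct proofs (Theorems \ref{thm:knot} and \ref{thm:gist}).
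These adapt known devices, credited below.
The proof of Theorem \ref{thm:epp} does not depend on them.
\end{itemize}

Section \ref{sec:form} sets up the model, and Section \ref{sec:sol} states the results on the penalty and the algorithm.
Section \ref{sec:comp} compares the arguments with earlier ones, and Section \ref{sec:concl} closes with some remarks.
All proofs are in Appendix \ref{app}.

\section{Formulation}\label{sec:form}
We recall the setting of \cite{YG23}.
Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries.

\subsection{B-spline regression}
Fix integers $p\ge0$ and $l\ge2$, knots $t_{-p}<\dots<t_{l+p}$, and data $(x_i,y_i)\in[t_0,t_l)\times\mathbb{R}$, $i=1,\dots,n$.
The B-splines are given by $B^{(0)}_j=\mathbf{1}_{[t_j,t_{j+1})}$ and
\begin{equation}\label{eq:rec}
B^{(q)}_j(x)=\frac{x-t_j}{t_{j+q}-t_j}B^{(q-1)}_j(x)+\frac{t_{j+q+1}-x}{t_{j+q+1}-t_{j+1}}B^{(q-1)}_{j+1}(x),\qquad 1\le q\le p.
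\end{equation}
Thus $B^{(q)}_j$ vanishes outside $[t_j,t_{j+q+1})$.
A vector $\alpha=(\alpha_j)_{j=-p}^{l-1}$ represents the spline $s=\sum_j\alpha_jB^{(p)}_j$ on $[t_0,t_l)$.
Its loss is
\[
f(\alpha)=\frac12\|y-B\alpha\|^2+\frac c2\|D\alpha\|^2,
\]
where $B=(B^{(p)}_j(x_i))_{i,j}$, $c\ge0$, and $D$ is a smoothing matrix, which may be arbitrary here.

\subsection{Cardinality-constrained formulation}
Define difference operators by
\[
(D^{(1)}v)_j=v_j-v_{j-1}\quad(1\le j\le l-1),\qquad
(\Delta^{(q+1)}v)_j=\frac{v_j-v_{j-1}}{t_{j+q}-t_j}\quad(1-q\le j\le l-1),
\]
and put $D^{(p+1)}=D^{(1)}\Delta^{(2)}\cdots\Delta^{(p+1)}\in\mathbb{R}^{(l-1)\times(l+p)}$.
Each factor is surjective, hence so is the product.
For $1\le i\le l-1$, we say that $s$ \emph{uses} $t_i$ if its pieces on $(t_{i-1},t_i)$ and $(t_i,t_{i+1})$ are different polynomials.

\begin{theorem}[{\cite[Theorem 2.1]{YG23}}]\label{thm:knot}
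The spline $s$ uses $t_i$ if and only if $(D^{(p+1)}\alpha)_i\ne0$.
\end{theorem}

See Appendix \ref{app:knot} for a proof.
For $K\in\{0,\dots,l-1\}$, fitting with at most $K$ knots is therefore the problem
\begin{equation}\label{eq:con}
\underset{\alpha}{\text{minimize}}\quad f(\alpha)\qquad\text{subject to}\quad\|D^{(p+1)}\alpha\|_0\le K.
\end{equation}
The trimmed $\ell_1$ norm of $\beta\in\mathbb{R}^{l-1}$ is the sum of the $l-1-K$ smallest of the numbers $|\beta_j|$, that is,
\begin{equation}\label{eq:T}
T_K(\beta)=\min_{|J|=K}\ \sum_{j\notin J}|\beta_j|.
\end{equation}
The minimum is attained exactly when $J$ indexes $K$ entries of largest absolute value, with ties broken arbitrarily.
We call such a $J$ a \emph{top set} of $\beta$.
Since $T_K(\beta)=0$ means $\|\beta\|_0\le K$, the penalty form of \eqref{eq:con} with weight $\gamma>0$ is
\[
\underset{\alpha}{\text{minimize}}\quad\Phi(\alpha)=f(\alpha)+\gamma T_K(D^{(p+1)}\alpha).
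\]

\section{Solution Method}\label{sec:sol}
The method of \cite{YG23} works with the variable $\beta=D^{(p+1)}\alpha$.
Append $p+1$ rows to $D^{(p+1)}$ to make it invertible, and write the inverse as $(\Sigma_1\ \Sigma_2)$, where $\Sigma_1$ has $l-1$ columns.
The solutions of $D^{(p+1)}\alpha=\beta$ are then the vectors $\Sigma_1\beta+\Sigma_2\beta'$ with $\beta'\in\mathbb{R}^{p+1}$.
As in \cite{YG23}, the following condition is in force from now on.

\begin{assumption}\label{ass}
The columns of $B\Sigma_2$ are linearly independent.
\end{assumption}

The function $\beta'\mapsto f(\Sigma_1\beta+\Sigma_2\beta')$ is then a strictly convex quadratic, and its unique minimizer $g(\beta)$ is affine in $\beta$.
Write $a(\beta)=\Sigma_1\beta+\Sigma_2g(\beta)=a_0+C\beta$, so that $D^{(p+1)}a(\beta)=\beta$.
The reduced problem is
\[
\underset{\beta}{\text{minimize}}\quad F(\beta)=\Phi(a(\beta))=h(\beta)+\gamma T_K(\beta),\qquad
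h(\beta)=\frac12\|z_1-L_1\beta\|^2+\frac c2\|z_2-L_2\beta\|^2,
\]
where $z_1=y-Ba_0$, $L_1=BC$, $z_2=Da_0$ and $L_2=-DC$ are the quantities so named in \cite{YG23}.

\begin{proposition}[{\cite[Proposition 3.1(a)]{YG23}}]\label{prop:lift}
If $\beta^*$ is a local minimum of $F$, then $a(\beta^*)$ is a local minimum of $\Phi$.
\end{proposition}

Its one-line proof is recalled in Appendix \ref{app:lift}.

To state the main theorem, stack the two terms of $h$:
\[
h(\beta)=\frac12\|z-L\beta\|^2,\qquad
z=\begin{pmatrix}z_1\\ \sqrt c\,z_2\end{pmatrix},\qquad
L=\begin{pmatrix}L_1\\ \sqrt c\,L_2\end{pmatrix}.
\]
Let $\ell_j$, $\ell^{(1)}_j$ and $\ell^{(2)}_j$ be the $j$-th columns of $L$, $L_1$ and $L_2$.
A \emph{refit} on an index set $J$ is a minimizer $\hat\beta$ of $h$ among the vectors that vanish outside $J$.
A refit always exists, and its residual $r_J=z-L\hat\beta$ is the orthogonal projection of $z$ onto $\{\ell_j:j\in J\}^\perp$.
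In particular $\|r_J\|\le\|z\|$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:thr}
\gamma_*:=\max_{|J|=K}\max_j|\ell_j^\top r_J|
\ \le\ \max_j\|\ell_j\|\,\|z\|
\ \le\ \max_j\Big\{\|\ell^{(1)}_j\|+\sqrt c\,\|\ell^{(2)}_j\|\Big\}\sqrt{\|z_1\|^2+c\|z_2\|^2}=:\bar\gamma.
\end{equation}
Theorem 3.1 of \cite{YG23} is the case $\gamma>\bar\gamma$ of the following.

\begin{theorem}\label{thm:epp}
Let $\gamma>\gamma_*$, and let $\beta^*$ be a local minimum of $F$.
Then $\|\beta^*\|_0\le K$, and $a(\beta^*)$ is a local minimum of $\Phi$ that satisfies the constraint in \eqref{eq:con}.
\end{theorem}

The proof is in Appendix \ref{app:epp}.
Because $\Phi=f$ on the feasible set, $a(\beta^*)$ is also a local minimum of \eqref{eq:con}.
The next statement, proved in Appendix \ref{app:sharp} and not used elsewhere, shows that $\gamma_*$ cannot be lowered in nondegenerate cases.

\begin{proposition}\label{prop:sharp}
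Suppose that $\gamma_*>0$ is attained at a set $J$ whose columns $\ell_j$, $j\in J$, are linearly independent and whose refit has exactly $K$ nonzero entries.
Then, for every $\gamma<\gamma_*$ close enough to $\gamma_*$, some local minimum of $F$ has more than $K$ nonzero entries.
\end{proposition}

Local minima are computed in \cite{YG23} by GIST \cite{WNF,Gong}.
Fix $\rho>1$, $\sigma\in(0,1)$, $0<\underline\eta\le\overline\eta$, an integer $M\ge1$ and a starting point $\beta^0$.
Put $R_k=\max\{F(\beta^m):\max\{k-M+1,0\}\le m\le k\}$.
Iteration $k$ starts from some $\eta\in[\underline\eta,\overline\eta]$, for instance the clipped Barzilai--Borwein value, and computes
\begin{equation}\label{eq:prox}
\beta^+\in\argmin_b\Big\{\nabla h(\beta^k)^\top(b-\beta^k)+\frac\eta2\|b-\beta^k\|^2+\gamma T_K(b)\Big\}.
\end{equation}
It accepts $\beta^{k+1}=\beta^+$ if
\begin{equation}\label{eq:acc}
F(\beta^+)+\frac{\sigma\eta}2\|\beta^+-\beta^k\|^2\le R_k,
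\end{equation}
and otherwise tries again with $\rho\eta$ in place of $\eta$.

\begin{theorem}[{\cite[Theorem 3.2]{YG23}}]\label{thm:gist}
For every $\gamma>0$, the accumulation points of $\{\beta^k\}$ are local minima of $F$, and those of $\{a(\beta^k)\}$ are local minima of $\Phi$.
\end{theorem}

The proof is in Appendix \ref{app:gist}.
As in \cite{YG23}, the iterates are not assumed to be bounded, and the existence of accumulation points is not asserted.

\section{Comparison with Earlier Proofs}\label{sec:comp}

\subsection{The exact penalty theorem}
With its citation unfolded, the sparsity proof in \cite{YG23} consists of the following steps.
\begin{enumerate}
\item Stationarity in the direction $-\beta^*$, the identity $T_K'(\beta^*;-\beta^*)=-T_K(\beta^*)$ and convexity give $h(\beta^*)\le h(0)$.
\item This bounds both residuals at $\beta^*$, and hence $\|\nabla h(\beta^*)\|_\infty$.
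\item The general exact penalty lemma of \cite{YG22} (Lemma 6 in the July 2024 version) applies stationarity in a second direction.
It rests on a formula for the directional derivative of $T_K$ that accounts for ties and zero entries (Lemma 5 there, attributed to \cite{ABN}).
\end{enumerate}
Appendix \ref{app:epp} uses local minimality along one segment and then expands one square.
It never estimates the residual or the gradient at $\beta^*$, and all it needs about $T_K$ is \eqref{eq:T}.
The only ingredient added is the orthogonality of a least squares residual.

The stacking in Section \ref{sec:sol} would also reduce the sparsity claim for $\gamma>\bar\gamma$ to \cite[Theorem 2.1]{ABN}.
That would only move the work to another paper, and it would stop at the middle term of \eqref{eq:thr}.
The gap can be large: for $L=I_d$, $z=(1,\dots,1)^\top$ and $K<d$, the middle term is $\sqrt d$, whereas $\gamma_*=1$.

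\subsection{The accompanying theorems}
The proof of Theorem \ref{thm:knot} in \cite{YG23} combines an induction on leading coefficients with the theorem that B-splines form a basis of the spline space.
Appendix \ref{app:knot} needs only the recursion \eqref{eq:rec}.
It is the truncated power form of Marsden's identity \cite{M}, derived from the recursion in the manner of de Boor and H\"ollig \cite{dBH}.

The proof of Theorem \ref{thm:gist} in \cite{YG23} establishes uniform continuity on a level set, invokes the induction of \cite{WNF} to show that the steps tend to zero, and passes through directional stationarity.
Appendix \ref{app:gist} instead averages the acceptance test with the descent inequality.
This device appears in Jia and Wang \cite[Proposition 5.1]{JW}, where it bounds the step length.
We keep a free comparison point in the descent inequality, so that step lengths need not be studied at all.
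The final passage to local minimality is a direct version of \cite[Proposition 1]{YG22}.

\section{Concluding Remarks}\label{sec:concl}
A local minimum of the trimmed problem is at least as good as the refit on its own top set.
Relative to that refit, the remaining coordinates lower the loss by at most $\gamma_*$ per unit of $\ell_1$ norm, while the penalty charges $\gamma$ per unit.
For $\gamma>\gamma_*$ they must therefore vanish.
Since $\gamma_*$ is a maximum over all sets of size $K$, the upper bounds in \eqref{eq:thr} remain the practical choice.
It would be useful to find computable bounds closer to $\gamma_*$ that exploit the spline structure of $L$.

\begin{appendices}
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:knot}}\label{app:knot}
\begin{proof}
Fix $i\in\{-p,\dots,l-1\}$.
For $0\le q\le p$, define $\psi^q=(\psi^q_j)_{j=-q}^{l-1}$ by $\psi^q_j=\prod_{m=1}^q(t_{j+m}-t_i)$ if $j\ge i$, and $\psi^q_j=0$ otherwise.
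For $q\ge1$ and $1-q\le j\le l-1$,
\begin{equation}\label{eq:psi}
\psi^q_j=(t_{j+q}-t_i)\psi^{q-1}_j,\qquad \psi^q_{j-1}=(t_j-t_i)\psi^{q-1}_j.
\end{equation}
Subtracting gives $\Delta^{(q+1)}\psi^q=\psi^{q-1}$.
On $[t_0,t_l)$ the functions $B^{(q-1)}_{-q}$ and $B^{(q-1)}_l$ vanish, so \eqref{eq:rec} and \eqref{eq:psi} also give
\[
\sum_{j=-q}^{l-1}\psi^q_jB^{(q)}_j(x)
=\sum_{j=1-q}^{l-1}\frac{(x-t_j)\psi^q_j+(t_{j+q}-x)\psi^q_{j-1}}{t_{j+q}-t_j}B^{(q-1)}_j(x)
=(x-t_i)\sum_{j=1-q}^{l-1}\psi^{q-1}_jB^{(q-1)}_j(x).
\]
Now $\psi^0$ is the indicator of $\{j\ge i\}$.
Hence $u_i:=\psi^p$ represents the spline $(x-t_i)^p\mathbf{1}_{\{x\ge t_i\}}$, and $D^{(p+1)}u_i=D^{(1)}\psi^0$ is the $i$-th unit vector if $i\ge1$ and zero if $i\le0$.

The vectors $u_{-p},\dots,u_{l-1}$ form a triangular matrix with positive diagonal, so we can write $\alpha=\sum_iw_iu_i$.
For $1\le i\le l-1$ it follows that $(D^{(p+1)}\alpha)_i=w_i$, and that the two pieces of $s$ adjacent to $t_i$ differ by $w_i(x-t_i)^p$.
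\end{proof}

\subsection{Proof of Proposition \ref{prop:lift}}\label{app:lift}
\begin{proof}
If $\alpha$ is close to $a(\beta^*)$, then $\beta=D^{(p+1)}\alpha$ is close to $\beta^*$, and the definition of $g$ gives
$\Phi(\alpha)\ge\Phi(a(\beta))=F(\beta)\ge F(\beta^*)=\Phi(a(\beta^*))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:epp}}\label{app:epp}
\begin{proof}
Let $J$ be a top set of $\beta^*$, and let $\hat\beta$ be a refit on $J$.
For $\xi\in(0,1]$, the entries of $(1-\xi)\beta^*+\xi\hat\beta$ outside $J$ are $(1-\xi)\beta^*_j$.
By \eqref{eq:T}, the value of $T_K$ at this point is at most $(1-\xi)T_K(\beta^*)$.
Since $h$ is convex and $\beta^*$ is a local minimum, for small $\xi>0$ we have
\[
F(\beta^*)\le F\big((1-\xi)\beta^*+\xi\hat\beta\big)\le(1-\xi)F(\beta^*)+\xi h(\hat\beta).
\]
Thus $F(\beta^*)\le h(\hat\beta)$, which is the first inequality in
\[
\gamma T_K(\beta^*)\ \le\ h(\hat\beta)-h(\beta^*)\ \le\ r_J^\top L(\beta^*-\hat\beta)\ =\ \sum_{j\notin J}\beta^*_j\,\ell_j^\top r_J\ \le\ \gamma_*T_K(\beta^*).
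\]
The second inequality comes from expanding $h(\beta^*)=\frac12\|r_J-L(\beta^*-\hat\beta)\|^2$.
The equality holds because $r_J\perp\ell_j$ for $j\in J$ and $\hat\beta_j=0$ for $j\notin J$.
As $\gamma>\gamma_*$, we conclude that $T_K(\beta^*)=0$, that is, $\|\beta^*\|_0\le K$.

The assertion on $a(\beta^*)$ follows from $D^{(p+1)}a(\beta^*)=\beta^*$ and Proposition \ref{prop:lift}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $\hat\beta$ be the refit on $J$, which is unique, and put $\tau(b)=\sum_{j\notin J}|b_j|$.
For $0<\gamma<\gamma_*$, the function $h+\gamma\tau$ is coercive by the independence of the columns in $J$, so it has a minimizer $b^\gamma$.
Some $j\notin J$ has $|\ell_j^\top r_J|=\gamma_*>\gamma$, and a small change of $\hat\beta_j$ with the sign of $\ell_j^\top r_J$ lowers $h+\gamma\tau$.
Hence $h(b^\gamma)+\gamma\tau(b^\gamma)<h(\hat\beta)$, which forces $0<\tau(b^\gamma)<h(\hat\beta)/\gamma$.
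With $v=L(b^\gamma-\hat\beta)$, expanding the square in the same inequality gives
\[
\gamma\tau(b^\gamma)+\frac12\|v\|^2\le r_J^\top v\le\gamma_*\tau(b^\gamma).
\]
Let $\gamma\uparrow\gamma_*$.
Then $\frac12\|v\|^2\le(\gamma_*-\gamma)h(\hat\beta)/\gamma\to0$, and so $\gamma\tau(b^\gamma)\le r_J^\top v\to0$.
By the independence of the columns, $b^\gamma\to\hat\beta$.
For $\gamma$ close to $\gamma_*$, every entry of $b^\gamma$ in $J$ is therefore strictly larger in absolute value than every entry outside $J$.
Then $F=h+\gamma\tau$ near $b^\gamma$, so $b^\gamma$ is a local minimum of $F$ with $T_K(b^\gamma)=\tau(b^\gamma)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gist}}\label{app:gist}
\begin{proof}
Let $\Lambda$ be the largest eigenvalue of $L^\top L$.
Since $0\le h(b)-h(\beta^k)-\nabla h(\beta^k)^\top(b-\beta^k)\le\frac\Lambda2\|b-\beta^k\|^2$ for all $b$, every trial point \eqref{eq:prox} satisfies
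\begin{equation}\label{eq:desc}
F(\beta^+)+\frac{\eta-\Lambda}2\|\beta^+-\beta^k\|^2\le F(b)+\frac\eta2\|b-\beta^k\|^2\qquad\text{for all }b.
\end{equation}
Taking $b=\beta^k$ shows that \eqref{eq:acc} holds once $(1-\sigma)\eta\ge\Lambda$.
So each line search ends with $\underline\eta\le\eta\le\hat\eta:=\max\{\overline\eta,\rho\Lambda/(1-\sigma)\}$.
By \eqref{eq:acc}, the nonnegative sequence $R_k$ is nonincreasing, hence convergent.

Put
\[
F_k=F(\beta^k),\qquad
E_k=\inf_b\Big\{F(b)+\frac{\hat\eta}2\|b-\beta^k\|^2\Big\}\le F_k,\qquad
\theta=\frac{\sigma\underline\eta}{\sigma\underline\eta+\Lambda}\in(0,1].
\]
At the accepted point, add $\theta$ times \eqref{eq:desc} to $1-\theta$ times \eqref{eq:acc}.
Because $(1-\theta)\sigma\underline\eta=\theta\Lambda$, the squared step has a nonnegative coefficient, and we obtain $F_{k+1}\le\theta E_k+(1-\theta)R_k$.
For $m\ge k$ we have $R_m\le R_k$, and hence
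\[
R_k-F_{m+1}\ge\theta(R_k-E_m)\ge\theta(R_k-F_m).
\]
It follows that $R_k-F_{k+i}\ge\theta^i(R_k-E_k)\ge\theta^M(F_k-E_k)$ for $i=1,\dots,M$.
Therefore
\[
0\le\theta^M(F_k-E_k)\le R_k-R_{k+M}\to0.
\]
By the continuity of $F$, every accumulation point $\beta^*$ of $\{\beta^k\}$ thus satisfies
\begin{equation}\label{eq:lim}
F(\beta^*)\le F(b)+\frac{\hat\eta}2\|b-\beta^*\|^2\qquad\text{for all }b.
\end{equation}

Now let $b$ be so close to $\beta^*$ that $|\beta^*_i|>|\beta^*_j|$ implies $|b_i|>|b_j|$.
A top set $J$ of $b$ is then a top set of $\beta^*$.
The convex function $h(\beta)+\gamma\sum_{j\notin J}|\beta_j|$ dominates $F$ and agrees with it at $b$ and $\beta^*$.
Applying \eqref{eq:lim} at $(1-\xi)\beta^*+\xi b$ gives
\[
F(\beta^*)\le(1-\xi)F(\beta^*)+\xi F(b)+\frac{\hat\eta\xi^2}2\|b-\beta^*\|^2\qquad(0<\xi\le1).
\]
Subtract $(1-\xi)F(\beta^*)$, divide by $\xi$ and let $\xi\downarrow0$ to get $F(\beta^*)\le F(b)$.
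So $\beta^*$ is a local minimum of $F$.

Finally, if $a(\beta^k)\to\alpha^*$ along a subsequence, then $\beta^k=D^{(p+1)}a(\beta^k)\to\beta^*:=D^{(p+1)}\alpha^*$ along it.
Hence $\alpha^*=a(\beta^*)$, which is a local minimum of $\Phi$ by Proposition \ref{prop:lift}.
\end{proof}
\end{appendices}

\end{document}
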